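# Oracle Fusion: The Best Eigenvector Obtainable by Linear Weighting of Signal-Plus-Noise Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that $q$ symmetric $N\times N$ matrices share a rank-one signal and have independent Gaussian noise. An oracle who knows the signal weights them so that the leading eigenvector of the sum is as close to it as possible. We determine how much the oracle gains by fitting the noise. For $2\le q=o(N)$ and combined SNR $\beta<1$, the best squared cosine is asymptotic to $(q-1)\log(N/q)/(3N(1-\beta)^2)$. At $\beta=1$ it has order $(q/N)^{1/3}$. For $\beta>1$ the gain is an explicit multiple of $\chi^2_{q-1}/N$. The oracle weights converge in probability to the SNR-proportional weights at every positive SNR. Below the phase transition they do so more slowly than any power of $q/N$, and almost sure convergence can fail. For $q$ proportional to $N$, we find the threshold for perfect alignment.**

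## I. Introduction

A common way to fuse several similarity matrices is to take the leading eigenvector of a weighted sum. Nayar and Nadakuditi [1] analyze this procedure in the model

$$\widetilde X_i=X_i+\theta_i uu^T,\qquad i=1,\dots,q.\tag{1}$$

They define the optimal weights $w_{\rm opt}$ as those maximizing the squared cosine $m(w)$ between $u$ and the eigenvector of $\sum_i w_i\widetilde X_i$. For Wigner noise, their Theorem 1 states that $w_{\rm opt}$ converges almost surely to the direction $\bar w$ of $\theta$.

Their argument takes the limit at fixed $w$ and maximizes afterwards. Their definition, and the experiment in their Fig. 1, maximize first, so the weights can adapt to the noise. The order matters most when $\beta=|\theta|\le1$, because the limiting objective is then identically zero. We ask what the true maximum $M=\max_w m(w)$ is, and where it is attained.

Our main contribution is the following answer for Gaussian noise and $d=q-1=o(N)$.

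| SNR | Value | Distance from $w_{\rm opt}$ to $\bar w$ |
|---|---|---|
| $0<\beta<1$ | $M\sim\dfrac{d\log(N/d)}{3N(1-\beta)^2}$ | tends to $0$, more slowly than any power of $d/N$ |
| $\beta=1$ | $M\asymp(d/N)^{1/3}$ | $O_P((d/N)^{1/6})$ |
| $\beta>1$ | $M-m(\bar w)\sim\dfrac{\beta^2}{(\beta^2-1)^2}\dfrac{\chi_d^2}{N}$ | $\sim\dfrac{\beta^2}{\beta^2-1}\sqrt{\chi^2_d/N}$ |

We also show that the limit and the maximum can be exchanged only when $q=o(N)$.

Later work on optimal weighting [3], [4] also optimizes a limiting overlap, and sharp recovery thresholds for multi-view models are given in [5]. For a single matrix, the overlap is understood below the transition [6] and at it [7]. For families of matrices, Chatterjee [8] showed that the leading eigenvector decorrelates under perturbations of size $\gg N^{-1/6}$; see also [9]. Upper bounds on eigenvector entries along a segment of matrices appear in [10].

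The closest work is that of Bao and Cipolloni [11], who find the extremes of the largest *eigenvalue* on a circle of complex Wigner matrices. We share with [8], [11] the idea of counting decorrelated points. As in [11], we use the independence of a Gaussian family from its tangential derivative. To our knowledge, sharp asymptotics for the extremes of the *eigenvector* overlap were not known even for $q=2$ and no signal. Allowing all $q=o(N)$ requires exponential estimates, which we prove below.

Section II fixes the model, and Section III develops estimates that are uniform in the weights. Section IV treats $\beta<1$, Section V treats $\beta\ge1$, and Section VI treats $q$ proportional to $N$. Section VII lists open questions.

## II. Model for Gaussian Wigner noise matrices

In (1), let $u$ be a unit vector and let the $X_i$ be independent GOE matrices, with entry variance $1/N$ off the diagonal and $2/N$ on it. The number $q\ge2$ may depend on $N$, while $\beta=|\theta|$ is fixed. Put $d=q-1$ and, if $\beta>0$, $\bar w=\theta/\beta$.

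Only the direction of $w$ matters, so we take $w$ in the Euclidean unit sphere $\mathbb S\subset\mathbb R^q$. A *cap* is a closed geodesic ball in $\mathbb S$. Each $X(w)=\sum_i w_iX_i$ is a GOE matrix. Its largest eigenvalue is $\lambda_1(w)$, with unit eigenvector $v(w)$.

Let $\lambda(w,t)$ be the largest eigenvalue of $X(w)+tuu^T$, and let $m(w,t)$ be the squared length of the projection of $u$ onto its eigenspace. Then $m(w,t)$ is a subgradient of the convex function $\lambda(w,\cdot)$, so it is **nondecreasing in $t$**. The problem of [1] is

$$M=\max_{w\in\mathbb S}m(w),\qquad m(w)=m(w,\theta\cdot w).\tag{2}$$

The maximum is attained by upper semicontinuity, and $w_{\rm opt}$ denotes any maximizer. By orthogonal invariance, the law of the problem does not depend on $u$. When convenient we take $u=g/|g|$, with $g$ an independent standard Gaussian vector.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm, and "whp" for "with probability tending to one". Let $\rho$ be the semicircle law on $[-2,2]$, with Cauchy transform $G(z)=(z-\sqrt{z^2-4})/2$. We use the following known facts, where $X$ is a GOE matrix.

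**(F1)** For fixed $w$ and $t$, $\lambda(w,t)\to\Lambda(t)$ in probability, where $\Lambda(t)=2$ for $t\le1$ and $\Lambda(t)=t+1/t$ for $t>1$ [2].

**(F2)** For $0<x\le2$, we have $\mathbb P(\lambda_1\ge2+x)\le Ce^{-cNx^{3/2}}$ and $\mathbb P(\lambda_1\le2-x)\le Ce^{-cN^2x^3}$ [12]. For all $x>0$, $\mathbb P(\|X\|>2+x)\le2e^{-Nx^2/4}$ [13]. Integrating these tails gives $\|\lambda_1-2\|_p\le C(p/N)^{2/3}$.

**(F3)** Superpose the spectra of $X$ and of an independent GOE matrix of size $N+1$ with the same entry variances. The points of even rank are distributed as the spectrum of an $N\times N$ GUE matrix with entry variance $1/N$ [14]. The expected spectral distribution function of that matrix is uniformly within $C/N$ of the distribution function of $\rho$ [15].

**Lemma 1.** *If $q=O(N)$, then $\max_w\|X(w)\|$ is bounded by a constant whp. If $q=o(N)$, then $\sup_w|m(w,t)-\Lambda'(t)|\to0$ in probability for each fixed $t$.*

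*Proof.* The maximum of $\|X(w)\|$ is at most twice its maximum on a $1/2$-net of at most $5^q$ points, so (F2) gives the first claim. Hence $\lambda(\cdot,t)$ is $O(1)$-Lipschitz whp.

By Gaussian concentration, $\lambda(w,t)$ deviates from its median by $\delta$ with probability at most $2e^{-N\delta^2/4}$. When $q=o(N)$, a $\delta$-net has $e^{o(N)}$ points, so (F1) holds uniformly in $w$. Finally, $m(w,t)$ lies between left and right difference quotients of $\lambda(w,\cdot)$, and $\Lambda$ is $C^1$. ∎

In particular, $M\to\Lambda'(\beta)$ in probability when $q=o(N)$.

## III. Estimates that are uniform in the weights

The leading eigenvector is discontinuous at eigenvalue crossings, so we work with a resolvent. For $1\le k\le N$, define the following functions of $w$:

$$\eta=(k/N)^{2/3},\quad z=\max(\lambda_1,2)+\eta,\quad R=(z-X(w))^{-1},\quad \Phi=\eta|Ru|,\quad \Gamma=u^TRu.$$

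The first lemma is deterministic. It reduces the spiked problem to pure noise.

**Lemma 2.** *If $t\ge0$ and $t\Gamma<1$, then*

$$m(w,t)^{1/2}\le\Big(1+\frac{(2-\lambda_1)_+}{\eta}\Big)\frac{\Phi}{1-t\Gamma},\tag{3}$$

$$m(w,t)^{-1/2}\le(1-t\Gamma)\,m(w,0)^{-1/2}+t\Phi/\eta.\tag{4}$$

*Proof.* The matrix $z-X(w)-tuu^T$ is positive definite, so $\mu=\lambda(w,t)$ lies in $[\lambda_1,z)$. Its inverse maps $u$ to $Ru/(1-t\Gamma)$. This vector has length at least $m(w,t)^{1/2}/(z-\lambda_1)$, which gives (3).

For (4) we may assume that $t>0$ and $m_0=m(w,0)>0$. Then $\mu>\lambda_1$. With $S=(\mu-X(w))^{-1}$, the leading eigenvector is proportional to $Su$, and $tu^TSu=1$. Thus $m(w,t)^{-1/2}=t|Su|$.

The matrix $D=S-R$ is positive definite, and its norm is attained on the top eigenspace of $X(w)$. Hence $u^TDu\ge m_0\|D\|$, and

$$|Du|^2\le\|D\|\,u^TDu\le(u^TDu)^2/m_0=(1/t-\Gamma)^2/m_0.$$

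Now use $|Su|\le|Du|+|Ru|$. ∎

### Upper estimates

**Lemma 3.** *For nondecreasing $f:\mathbb R\to[0,1]$ and real $s$,*

$$\log\mathbb E e^{s\operatorname{tr}f(X)}\le\frac N2\int(e^{2sf}-1)\,d\rho+Ce^{2|s|}.$$

*Proof.* Let $T,T',T''$ be the sums of $f$ over the two GOE spectra and the GUE spectrum in (F3). Monotonicity gives $0\le T+T'-2T''\le1$. By interlacing, $T'$ is within $1$ of a copy of $T$. Since $T$ and $T'$ are independent,

$$(\mathbb Ee^{sT})^2\le e^{2|s|}\,\mathbb Ee^{2sT''}.$$

The GUE spectrum is determinantal, with a rank-$N$ projection kernel $\mathcal K$. With $\psi=e^{2sf}-1>-1$, we therefore have

$$\mathbb Ee^{2sT''}=\det(I+\mathcal K\psi\mathcal K)\le\exp\operatorname{tr}(\mathcal K\psi\mathcal K).$$

The trace is the expected sum of $\psi$ over the GUE spectrum. The total variation of $\psi$ is at most $e^{2|s|}$, so (F3) completes the proof. ∎

**Lemma 4.** *Fix $w$. For $p\ge2$ and $0<a<1$,*

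$$\|\Phi\|_p\le\sqrt{p/(aeN)}\;e^{C_ak/p}.\tag{5}$$

*For $2\le p\le k$, we have $\|\Phi\|_{2p}\le C\eta^{3/4}$ and $\|\Gamma-G(2+\eta)\|_p\le C\sqrt{p\eta/k}$.*

*Proof.* Let $f(x)=\eta/(\eta+(2-x)_+)$ and $F=f(X(w))$. Then $N\int f^2d\rho\le Ck$. Comparing eigenvalues of commuting matrices gives

$$F-\eta^{-1}(\lambda_1-2)_+F^2\preceq\eta R\preceq F,\qquad \Phi\le|Fu|.\tag{6}$$

Take $u=g/|g|$. Gaussian integration and Lemma 3, applied to $f^2$, give

$$\mathbb Ee^{a|Fg|^2/2}=\mathbb E\det(I-aF^2)^{-1/2}\le\mathbb E\exp\frac{a\operatorname{tr}F^2}{2(1-a)}\le e^{C_ak}.$$

We have $x^p\le(p/(ae))^{p/2}e^{ax^2/2}$. Also, $|g|$ is independent of $Fu$ and has $L^p$ norm at least $\sqrt N$. This proves (5), even with $|Fu|$ in place of $\Phi$. Taking $p=4k$ gives $\||Fu|\|_{4k}\le C\eta^{3/4}$, and hence the second claim.

Put $\bar f=\int f\,d\rho=\eta G(2+\eta)$ and $W=g^T(F-\bar f)g$. For $|s|\le1/4$,

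$$\mathbb E_ge^{sW}\le\exp\big(s(\operatorname{tr}F-N\bar f)+2s^2\operatorname{tr}F^2+2s^2N\bar f^2\big).$$

The Cauchy–Schwarz inequality and Lemma 3 yield $\log\mathbb Ee^{sW}\le C(s^2k+1)$. Choosing $s=\pm\frac14\sqrt{p/k}$ gives $\|W\|_p\le C\sqrt{pk}$. Therefore

$$\|\eta^{-1}u^TFu-G(2+\eta)\|_p\le C\sqrt{pk}/(N\eta)=C\sqrt{p\eta/k}.$$

By (6) and (F2), replacing $\eta^{-1}u^TFu$ by $\Gamma$ costs at most $\eta^{-2}\|\lambda_1-2\|_{2p}\||Fu|\|_{4p}^2\le C(p/k)^{2/3}\sqrt\eta$. ∎

We pass from one weight vector to a cap by Morrey's inequality, tracking its dependence on the dimension.

**Lemma 5.** *Let $h$ be a Lipschitz function on symmetric matrices, whose gradient has Frobenius norm at most $D(X)$ almost everywhere. Let $p\ge2d$, $0<\epsilon\le1$ and $r\ge\epsilon$. For every cap $B$ of radius at most $r$,*

$$\Big\|\max_{w\in B}|h(X(w))|\Big\|_p\le(2r/\epsilon)^{d/p}\Big(\|h(X)\|_p+C\epsilon\sqrt{p/N}\,\|D(X)\|_p\Big).$$

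*Proof.* Put $H(w)=h(X(w))$. For an orthonormal tangent basis $e_1,\dots,e_d$ at $w$, the $X(e_i)$ are independent GOE matrices, independent of $X(w)$. Given $X(w)$, the coordinates of $\nabla H(w)$ are thus independent centered Gaussians of variance at most $2D^2/N$. Hence $\||\nabla H(w)|\|_p\le C\sqrt{p/N}\|D\|_p$.

Fix $x\in B$, and let $y_s$ be the point at fraction $s$ along the geodesic from $x$ to $y$. For almost every $y$ in the cap $B(x,\epsilon)$,

$$|H(x)|\le|H(y)|+\epsilon\int_0^1|\nabla H(y_s)|\,ds.$$

The map $y\mapsto y_s$ has Jacobian at least $s^d$, because $\sin(s\phi)\ge s\sin\phi$ on $[0,\pi]$. Average over $y$, apply Hölder's inequality, and use $\int_0^1s^{-d/p}ds\le2$. With $B^+$ the cap of radius $2r$ concentric with $B$, we obtain

$$\max_B|H|\le\operatorname{vol}(B(x,\epsilon))^{-1/p}\big(\|H\|_{L^p(B^+)}+2\epsilon\|\nabla H\|_{L^p(B^+)}\big).$$

The same Jacobian bound gives $\operatorname{vol}B^+\le(2r/\epsilon)^d\operatorname{vol}B(x,\epsilon)$. Now take $L^p(\mathbb P)$ norms. ∎

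Since $z$ is a $1$-Lipschitz function of the matrix and $\|R\|\le1/\eta$, the resolvent identity allows

$$D=1\ \text{ for }\lambda_1,\qquad D=2\Phi/\eta\ \text{ for }\Phi,\qquad D=2\Phi^2/\eta^2\ \text{ for }\Gamma.\tag{7}$$

**Lemma 6.** *There are absolute constants $K\ge1$ and $C$ with the following property. Let $p\ge2d$ and $\eta=(Kp/N)^{2/3}\le1$, and let $B$ be a cap of radius at most $\eta^{1/4}e^{p/d}$. With probability at least $1-3e^{-p}$, everywhere on $B$,*

$$|\lambda_1-2|\le C\eta,\qquad\Phi\le C\eta^{3/4},\qquad\tfrac12\sqrt\eta\le1-\Gamma\le2\sqrt\eta.\tag{8}$$

*Proof.* Apply Lemma 5 with $\epsilon=\eta^{1/4}$ and $r=\epsilon e^{p/d}$. The prefactor is at most $\sqrt2e$, and $\epsilon\sqrt{p/N}=\eta/\sqrt K$.

By (F2), (7) and Lemma 4 with $k=Kp$, the maxima of $|\lambda_1-2|$, $\Phi$ and $|\Gamma-G(2+\eta)|$ have $L^p$ norms at most $C\eta$, $C\eta^{3/4}$ and $C\sqrt{\eta/K}$. Here $C$ does not depend on $K$. Each maximum exceeds $e$ times its norm with probability at most $e^{-p}$. Since $0.6\sqrt\eta\le1-G(2+\eta)\le\sqrt\eta$, it suffices to choose $K$ with $eC/\sqrt K\le0.1$. ∎

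### Lower estimates

The next lemma gives an exponential tail for the decorrelation found in [8].

**Lemma 7.** *Let $w,w'$ make an angle $\phi\in(0,\pi/2]$. Let $k\ge1$, $\zeta=(k/N)^{2/3}$ and*

$$x=\zeta\,(\lambda_1(w')+\zeta-X(w'))^{-1}v(w).$$

*There is an absolute constant $C_1$ such that $|x|\le C_1(k/N)^{1/6}/\phi$ with probability at least $1-Ce^{-k}$. Moreover, $|x|$ dominates both $|v(w)\cdot v(w')|$ and $\eta|R(w')v(w)|$, for every $\eta\le\zeta$.*

*Proof.* Expanding $v=v(w)$ in an eigenbasis of $X(w')$ proves the last assertion. It also shows that $|x|\le1$ and $v\cdot x\ge|x|^2$. We may therefore assume that $k\le cN$ for a small constant $c$.

Write $X(w')=\cos\phi\,X(w)+\sin\phi\,Y$, with $Y$ an independent GOE matrix. Let $P$ project onto $v^\perp$, and let $T$ be the compression of $X(w')$ to $v^\perp$. Given $X(w)$, the vector $\xi=PYv$ has law $N(0,P/N)$ and is independent of $T$. Projecting the equation defining $x$ gives

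$$(\lambda_1(w')+\zeta-T)Px=(v\cdot x)\sin\phi\;\xi.$$

Let $\Pi$ project onto the top $n=\lceil16k\rceil$ eigenvectors of $T$. By interlacing,

$$|x|\sin\phi\,|\Pi\xi|\le\zeta+\lambda_1(w')-\lambda_{n+1}(w').$$

Since $N|\Pi\xi|^2\sim\chi_n^2$, we have $|\Pi\xi|^2\ge n/(2N)$ except with probability $e^{-n/16}$.

Apply Lemma 3 with $s=-1$ and $f$ the indicator of $[2-C'\zeta,\infty)$. For large $C'$, Markov's inequality gives $\lambda_{n+1}(w')\ge2-C'\zeta$ except with probability $Ce^{-k}$. By (F2), $\lambda_1(w')\le2+C'\zeta$ with the same exception. Hence $|x|\sin\phi\le C\zeta/\sqrt{k/N}=C(k/N)^{1/6}$. ∎

**Lemma 8.** *Let $0<2\phi\le r\le\pi/4$, $n=\lfloor(r/2\phi)^d\rfloor$ and $\delta=C_1(3\log n/N)^{1/6}/\phi$. Suppose that $n\to\infty$ and $\delta\le1/2$. Then every cap $B$ of radius $r$ contains deterministic points $w_1,\dots,w_n$ such that whp $|v(w_i)\cdot v(w_j)|\le\delta$ for all $i\ne j$. Moreover,*

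$$N\max_Bm(w,0)\ge(2-2\delta-o_P(1))\log n.$$

*Proof.* By comparing volumes, a maximal $\phi$-separated subset of $B$ has at least $n$ points. Lemma 7 with $k=3\log n$ and a union bound give the first claim.

Condition on the matrices and take $u=g/|g|$. By Slepian's lemma, $\max_jg\cdot v(w_j)$ stochastically dominates $\sqrt\delta\,\xi_0+\sqrt{1-\delta}\max_{1\le j\le n}\xi_j$, where the $\xi_j$ are independent standard Gaussians. The second claim follows because $\max_j\xi_j/\sqrt{2\log n}\to1$ and $|g|^2/N\to1$ in probability. ∎

## IV. Fusion below the phase transition

In this section $q=o(N)$. Put $\ell=\log(N/d)$ and $L=d\ell$, so that $L\to\infty$ and $L=o(N)$.

Informally, the leading eigenvector decorrelates over an angle $(d/N)^{1/6}$. The oracle thus has about $n=e^{L/6}$ independent guesses, and $2\log n=L/3$. The next theorem makes this exact on caps of every polynomial size above that angle.

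**Theorem 1.** *Fix $0\le t<1$ and $0\le\gamma<1/6$. If $B$ is a cap of radius $r=(d/N)^{\gamma+o(1)}$, then*

$$\max_{w\in B}m(w,t)=(1+o_P(1))\,\frac{(1-6\gamma)L}{3N(1-t)^2}.$$

*Proof.* Take $k=d\ell^{3/4}$, so that $\eta=(d/N)^{2/3}\ell^{1/2}$ and $L/N=o(\eta)$. We first show that, uniformly on $\mathbb S$,

$$(2-\lambda_1)_+=o_P(\eta),\qquad\Phi^2=O_P(L/N),\qquad\Gamma=1+o_P(1).\tag{9}$$

An $\eta^2$-net has at most $e^{CL}$ points. For fixed $\delta>0$, (F2) gives $\mathbb P(\lambda_1\le2-\delta\eta)\le Ce^{-c\delta^3k^2}$, and $k^2/L\to\infty$. A union bound and the Lipschitz bound from Lemma 1 prove the first statement.

Lemma 6 with $p=L$ covers the whole sphere for large $N$. Mark its quantities with a star, so that $\eta_*=(KL/N)^{2/3}\ge\eta$. We have $\eta R\preceq\eta_*R_*$ and $R-R_*=(\eta_*-\eta)RR_*$. Hence

$$\Phi\le\Phi_*,\qquad0\le\Gamma-\Gamma_*\le\Phi_*^2/\eta.$$

Now (8) gives the rest of (9).

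*Lower bound.* Apply Lemma 8 with radius $\min(r,\pi/4)$ and $\phi=\ell(d/N)^{1/6}$. Then $\log n=(1/6-\gamma+o(1))L$ and $\delta=O(\ell^{-5/6})$. This proves the lower bound for $t=0$. By (9), $\Phi/\eta=o_P(\sqrt{N/L})$ uniformly, so (4) gives the lower bound for every $t<1$.

*Upper bound.* Apply Lemma 5 to $\Phi$ with

$$p=(1-6\gamma)L/3,\qquad\epsilon=(d/N)^{1/6}/\ell.$$

The prefactor $(2r/\epsilon)^{d/p}$ tends to $e^{1/2}$. By (7), the gradient term is negligible, because $\epsilon\sqrt{p/N}/\eta\le1/\ell$. Since $k/p\to0$ and $a<1$ is arbitrary, (5) gives $\|\Phi\|_p\le(1+o(1))\sqrt{p/(eN)}$. As $p\to\infty$, Markov's inequality yields

$$\max_B\Phi^2\le(1+o_P(1))\,(1-6\gamma)L/(3N).\tag{10}$$

Combining (3), (9) and (10) completes the proof. ∎

**Corollary 1.** *If $0\le\beta<1$, then*

$$M=(1+o_P(1))\,\frac{(q-1)\log(N/q)}{3N(1-\beta)^2}.$$

*If also $\beta>0$, then for all fixed $\gamma,r>0$, the angle between $w_{\rm opt}$ and $\bar w$ lies in $[(d/N)^\gamma,r]$ whp.*

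*Proof.* The case $\beta=0$ is Theorem 1, so let $\beta>0$. Monotonicity gives $m(w)\le m(w,\beta)$ everywhere. On the cap of radius $r$ about $\bar w$, it gives $m(w)\ge m(w,\beta\cos r)$. Apply Theorem 1 with $\gamma=0$ and let $r\downarrow0$ to obtain $M$.

For the second claim we may assume $r<\pi/2$ and $\gamma<1/6$. Outside the cap of radius $r$ we have $m(w)\le m(w,\beta\cos r)$, for which Theorem 1 gives a strictly smaller constant. Within angle $(d/N)^\gamma$ of $\bar w$, it gives a constant smaller by the factor $1-6\gamma$. So whp neither region contains a maximizer. ∎

Thus the oracle finds the direction of $\theta$ even though every fusion is asymptotically orthogonal to $u$. It does so unreliably, however.

**Corollary 2.** *Let $0<\beta<1$. For every $\kappa>0$ there is $r>0$ such that, for large $N$, the angle between $w_{\rm opt}$ and $\bar w$ exceeds $r$ with probability at least $e^{-\kappa L}$. In particular, if $q$ is fixed and the samples for different $N$ are independent, then with probability one $w_{\rm opt}-\bar w$ does not tend to zero.*

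*Proof.* We change measure by tilting the signal toward an eigenvector from another cap. Let $B$ be the cap of radius $r$ about $\bar w$. Take a second cap of radius $r$ whose center is at angle $3r$ from $\bar w$. Let $w_1,\dots,w_n$ be the points in it used for the lower bound in Theorem 1, and put $v_j=v(w_j)$. Thus $\log n=(1/6+o(1))L$ and $\delta\to0$.

Let $J$ be an independent uniform index, and set

$$a^2=(1+\kappa)L/3,\qquad g'=g+av_J,\qquad u'=g'/|g'|.$$

Primes denote quantities computed with $u'$ in place of $u$, and $\eta$ is as in Theorem 1. With $s=a/|g|$, we have $u'=(1+o_P(1))(u+sv_J)$. Since $s^2/\eta\to0$, (9) also holds for $\Phi'$ and $\Gamma'$.

Apply Lemma 7 to $w_J$ and each point of an $\eta^2$-net of $B$, with $k$ a large multiple of $L$. Since $\eta R(w)$ is $O(1/\eta)$-Lipschitz whp, we get $\max_B\eta|Rv_J|\to0$ in probability. So (10), with $\gamma=0$, holds for $\Phi'$. Also, $m'(w_J,0)=(1+o_P(1))a^2/N$. Lemma 2 now gives

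$$\max_Bm'\le\frac{(1+o_P(1))L}{3N(1-\beta)^2},\qquad m'(w_J)\ge\frac{(1+\kappa-o_P(1))L}{3N(1-\beta\cos4r)^2}.$$

For small $r$, it follows that whp $B$ contains no maximizer of $m'$.

Given the matrices, the law of $g'$ has density $\mathcal L(x)=n^{-1}\sum_je^{ax\cdot v_j-a^2/2}$ with respect to that of $g$. Since $\mathbb E\mathcal L(g)=1$ and $g\cdot v_J=O_P(1)$, whp

$$\mathcal L(g')\le n^{-1}e^{a^2/2+ag\cdot v_J}+e^{\delta a^2}\mathcal L(g)\le e^{\kappa L/2}.$$

Under the original law, $B$ therefore contains no maximizer with probability at least $(1-o(1))e^{-\kappa L/2}$.

For fixed $q$, take $\kappa=1/d$, so that $e^{-\kappa L}\ge1/N$, and apply the second Borel–Cantelli lemma. ∎

## V. Fusion at and above the phase transition

We continue to assume that $q=o(N)$. At the transition the logarithm disappears.

**Theorem 2.** *Let $\beta=1$ and $\tau=(d/N)^{1/6}$. Then $M/\tau^2$, $\tau^2/M$ and $|w_{\rm opt}-\bar w|/\tau$ are all bounded in probability.*

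*Proof.* Let $B_j$ be the cap of radius $2^j\tau$ about $\bar w$, for $j\ge1$ up to the first index with $B_j=\mathbb S$. For large $N$, Lemma 6 applies to each $B_j$, with $p=2^jd$ and $\eta_j=(K2^j)^{2/3}\tau^4$. Fix $J$, and let $E_J$ be the event that (8) holds on $B_j$ for every $j\ge J$. Its probability is at least $1-3\sum_{j\ge J}e^{-2^j}$.

For $0\le t\le1$, (8) gives $1-t\Gamma\ge\max(1-t,\frac12\sqrt{\eta_j})$. On $B_j\setminus B_{j-1}$ we have $1-(\theta\cdot w)_+\ge c4^j\tau^2$. On $E_J$, (3) and monotonicity therefore give

$$m\le C2^{J/3}\tau^2\ \text{ on }B_J,\qquad m\le\frac{C\eta_j^{3/2}}{16^j\tau^4}\le C8^{-j}\tau^2\ \text{ on }B_j\setminus B_{j-1},\ j>J.\tag{11}$$

Thus $M=O_P(\tau^2)$.

Next we find $w^*$ within angle $C\tau$ of $\bar w$ such that $m(w^*,0)^{-1/2}=O_P(\tau^{-3})$. By passing to subsequences, it suffices to treat two cases.

- If $d$ is bounded, take $w^*=\bar w$, since $Nm(\bar w,0)$ converges in law to $\chi_1^2$.
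- If $d\to\infty$, apply Lemma 8 with $\phi=C_2\tau$ and $r=4\phi$. Then $n=2^d$, and $\delta\le1/2$ for a large constant $C_2$.

Put $t=\theta\cdot w^*$. On $E_J$ with $J$ large, (8) gives $1-t\Gamma\le C_J\tau^2$ and $\Phi/\eta_J\le C/\tau$ at $w^*$. So (4) yields $M^{-1/2}=O_P(1/\tau)$.

Comparing this with (11) shows that $\limsup_N\mathbb P(w_{\rm opt}\notin B_J)\to0$ as $J\to\infty$. ∎

Above the transition, each free weight contributes one degree of freedom.

**Theorem 3.** *Let $\beta>1$. There is a standard Gaussian vector $Z$ in $\bar w^\perp$ such that*

$$M-m(\bar w)=(1+o_P(1))\frac{\beta^2}{(\beta^2-1)^2}\frac{|Z|^2}N,\qquad w_{\rm opt}-\bar w=\frac{\beta^2}{\beta^2-1}\frac Z{\sqrt N}+o_P\big(\sqrt{d/N}\big).$$

*Proof.* Lemma 1 and monotonicity give $|w_{\rm opt}-\bar w|\to0$ in probability. Write $w=(\bar w+y)/\sqrt{1+|y|^2}$ with $y\perp\bar w$. The fused matrix is a positive multiple of $A+X(y)$, where $A=X(\bar w)+\beta uu^T$ is independent of the family $X(y)$.

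By (F1) and interlacing, the top eigenvalue $\mu$ of $A$ is whp separated from the others by a constant. Let $v$ be its eigenvector, and let $S$ be the pseudoinverse of $\mu-A$. Expand the contour integral for the spectral projection, using the norm bound in Lemma 1. Whp, uniformly for $|y|\le c$,

$$m(w)-m(\bar w)=b\cdot y+Q(X(y))+O(|y|^3).\tag{12}$$

Here $b\cdot y=2(u\cdot v)(Su)^TX(y)v$, and $Q$ is a quadratic form determined by $A$, with $|Q(Y)|\le C\|Y\|^2$.

*The linear term.* Since $Su\perp v$, we have $b=\sigma Z/\sqrt N$, where $Z$ is standard Gaussian and $\sigma^2=4m(\bar w)|Su|^2$. By the rank-one resolvent formula, the spectral measure of $A$ at $u$ has limiting Cauchy transform $G/(1-\beta G)$. Its part on $[-2,2]$ is $\rho(dx)/(\beta(\Lambda(\beta)-x))$. Hence

$$|Su|^2\to\frac{G''(\Lambda(\beta))}{2\beta}=\frac{\beta^2}{(\beta^2-1)^3},\qquad\sigma\to\frac2{\beta^2-1}.$$

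*The quadratic term.* On $\{\|Y\|\le3\}$, the form $Q$ is $C$-Lipschitz in Frobenius norm. Apply Gaussian concentration to a Lipschitz extension, conditionally on $A$. This gives a number $\kappa_A$ such that, for each unit $e\perp\bar w$ and $0<\delta\le1$,

$$\mathbb P\big(|Q(X(e))-\kappa_A|>\delta\mid A\big)\le Ce^{-cN\delta^2}.$$

The norm of a quadratic form is at most twice its largest absolute value on a $1/4$-net, which has at most $9^d$ points. Thus $\sup_e|Q(X(e))-\kappa_A|\to0$ in probability.

To identify $\kappa_A$, take $y=re$ with $r$ small and fixed. By Lemma 1, the left side of (12) tends to $-r^2/\beta^2$, while $b\cdot e\to0$. Letting $r\downarrow0$ gives $\kappa_A\to-\beta^{-2}$.

The right side of (12) is therefore $b\cdot y-(\beta^{-2}+o_P(1)+O(|y|))|y|^2$, uniformly in $y$. Both $b$ and the maximizer tend to zero. Completing the square shows that the maximizer is $\beta^2b/2+o_P(|b|)$ and that the maximum is $(1+o_P(1))\beta^2|b|^2/4$. ∎

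## VI. Fusion of proportionally many matrices

When $q$ is of order $N$, fitting the noise changes the answer at leading order.

**Theorem 4.** *Let $q/N\to\alpha\in(0,\infty)$ and $\beta\ge0$. Then there is $c>0$ such that $M\ge\Lambda'(\beta)+c$ whp. Moreover, put*

$$\alpha_*=\frac{6-\beta^2+\sqrt{(6-\beta^2)^2+8\beta^2}}4.$$

*Then $\mathbb P(M=1)$ tends to $1$ if $\alpha>\alpha_*$, and to $0$ if $\alpha<\alpha_*$.*

*Proof.* Work in a basis whose first vector is $u$, and put $a_i=u^T\widetilde X_iu$. Then $|a|^2\to\beta^2+2\alpha$, and $a$ is independent of all the other matrix entries.

If $\beta\ge1$, take $w=a/|a|$. The fused matrix is within $o_P(1)$ in norm of a GOE matrix with a spike of strength $\sqrt{\beta^2+2\alpha}>1$. Hence $m(w)\to\Lambda'(\sqrt{\beta^2+2\alpha})>\Lambda'(\beta)$.

If $\beta<1$, restrict $w$ to a subspace of $\theta^\perp$ of dimension $d'+1$, where $d'=\lfloor c'N\rfloor$ and $c'$ is small. Lemma 8, with $\phi=C_2(d'/N)^{1/6}$ and $r=4\phi$, gives $M\ge c'\log2-o_P(1)$. This proves the first claim.

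Let $V=\{w\in\mathbb R^q:X(w)u\in\mathbb Ru\}$, and let $T(w)$ be the compression of $X(w)$ to $u^\perp$. Then $M=1$ exactly when some unit $w\in V$ satisfies

$$a\cdot w\ge\lambda_{\max}(T(w)).\tag{13}$$

The objects $a$, $V$ and $T(\cdot)$ are independent, and $V$ is a uniformly random subspace of dimension $(q-N+1)_+$. The projection $a_V$ of $a$ onto $V$ therefore satisfies

$$|a_V|^2\to(1-1/\alpha)_+(\beta^2+2\alpha).$$

This limit exceeds $4$ for $\alpha>\alpha_*$ and is less than $4$ for $\alpha<\alpha_*$.

In the first case take $w=a_V/|a_V|$. By independence $\lambda_{\max}(T(w))\to2$, so (13) holds whp.

In the second case, a net of fixed mesh has $e^{O(N)}$ points, while the lower tail in (F2) is $e^{-cN^2}$ at a fixed distance from $2$. With Lemma 1, this gives $\min_w\lambda_{\max}(T(w))\ge2-o_P(1)$. So whp (13) fails for every unit $w\in V$. ∎

For $\beta=0$ we get $\alpha_*=3$. This matches the known threshold of $3N$ Gaussian measurements for convex recovery of a rank-one positive semidefinite matrix [16], and we claim no novelty for that value. As $\beta\to\infty$, $\alpha_*$ decreases to $1$.

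## VII. Conclusion

We analyzed the optimization problem of [1] with the maximum taken before the limit. Its limiting value agrees with the fixed-weight prediction when $q=o(N)$, and exceeds it when $q$ is proportional to $N$. For $q=o(N)$, the oracle weights converge in probability to the weights of [1] at every positive SNR. Below the phase transition, this cannot in general be strengthened to almost sure convergence.

Three questions remain open. At $\beta=1$ we have the order of $M$ but not its limit law. For $0<\alpha<\alpha_*$ we have not determined the limit of $M$. Finally, Lemmas 3, 5 and 7 use Gaussianity, and we do not know whether the constant $1/3$ persists for general Wigner or Haar-invariant noise.
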